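# How Much of the Many Instruments Bias Can a Penalized First Stage Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Ridge first stage lowers the many instruments bias of two-stage least-squares: it multiplies the $F$-statistic in the classical bias formula by an amplifier. We determine how large this amplifier can be when the instrument is the in-sample fit of any globally minimized, penalized least-squares criterion. With normal errors and normal first-stage coefficients, we prove a finite-sample lower bound on the bias for every instrument matrix, function class and penalty, convex or not. Up to a remainder of the order of the standard error, it limits the amplifier to the largest sample eigenvalue of the instruments. Under proportional asymptotics, we obtain the sharp limit and an optimal trade-off between bias and instrument strength. For normal instruments and shrinkage penalties fixed in advance, we obtain a smaller sharp limit. Ridge approaches it if the instruments are isotropic. We also give a bound for a class of non-normal i.i.d. coefficients, which is sharp for orthogonal instruments.

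## 1 Introduction

In this paper, we derive lower bounds on the bias of instrumental variables (IV) estimators whose instrument is fitted by penalized least-squares. The bounds hold simultaneously for Ridge, Lasso, best subset selection and exact least-squares fits over nonlinear function classes.

Two-stage least-squares (2SLS) is biased with many instruments because the first-stage fit absorbs part of the first-stage error (Nagar, 1959; Hahn and Hausman, 2002). Regularization is a natural remedy, and it succeeds when the first stage is sparse (Belloni et al., 2012). For dense coefficients, Farbmacher, Groh, Mühlegger and Vollert (2024) show that the bias with a Ridge first stage converges to

$$\frac{\sigma_{\varepsilon\nu}}{\sigma_\nu^2}\,\frac{1}{1+Fa},$$

where $F$ is the population first-stage $F$-statistic and $a$ is what they call the Ridge amplifier. Standard 2SLS has $a=1$. The amplifier grows with the tuning parameter but stays bounded, which leads them to a bias-adjustment. Their analysis leaves open whether a different learner could make $a$ arbitrarily large.

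With normal errors and coefficients, no penalized least-squares learner can. Suppose that the number of instruments per observation tends to $\gamma$, and that the instruments have average variance one and population spectral distribution $H$. Among first stages whose fit remains a strong instrument, the suprema of the amplifier are

$$\underbrace{\gamma+\int\tau^2\,dH(\tau)}_{\text{Ridge}}\ \le\ \underbrace{\gamma+\tau_+}_{\text{shrinkage penalties fixed in advance}}\ \le\ \underbrace{\ell_+}_{\text{all penalized first stages}}. \tag{1.1}$$

Here $\tau_+$ and $\ell_+$ are the upper edges of the population and sample spectra. The first value follows from their formula. We establish the other two, the middle one for normal instruments. Each comes from a finite-sample inequality and a matching construction.

For isotropic normal instruments, the first two values coincide. We show more in this case: for all fixed shrinkage penalties with bounded coefficient estimates and non-vanishing fit, the bias is the same function of the degrees of freedom. For non-normal i.i.d. coefficients, the bound involves a Stein kernel in place of the variance, provided that this kernel and a posterior variance are bounded.

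Our assumptions are of two kinds. Homoskedastic normal errors and random coefficients are taken from Farbmacher et al. (2024), and normal coefficients and instruments are their simulation design. In addition, the first stage must minimize its criterion globally, on the same sample as the second stage. This excludes post-Lasso refitting, greedy algorithms, jackknifing, sample splitting and bias-adjustments.

Apart from Farbmacher et al. (2024), the nearest econometric studies analyze particular regularization schemes (Okui, 2011; Carrasco, 2012; Hansen and Kozbur, 2014; Spiess, 2017; Ma et al., 2026). Angrist and Frandsen (2022) document in simulations that machine-learned first stages leave substantial bias. Chen et al. (2020) and Mikusheva and Sun (2024) discuss out-of-sample fitting as a remedy. We know of no earlier bias bound that is uniform over first stages. In statistics, exact asymptotics are available for convex penalties with normal designs (Bayati and Montanari, 2012; Thrampoulidis et al., 2018; Bellec, 2025), and Celentano and Montanari (2022) derive lower bounds on the estimation error of convex procedures. Our arguments need neither convexity of the penalty nor a characterization of the estimator.

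## 2 Model and Penalized First Stages

We observe $y,x\in\mathbb R^n$ and $Z\in\mathbb R^{n\times k}$, where

$$y=\beta x+\varepsilon,\qquad x=Z\pi+\nu .$$

**Assumption 1 (Model).** The pairs $(\varepsilon_i,\nu_i)$ are i.i.d. normal with mean zero and positive definite covariance. The errors, $Z$ and $\pi$ are mutually independent. We choose the units of $x$ so that $\sigma_\nu^2=1$.

**Assumption 2 (Normal Coefficients).** $\pi\sim N(0,\alpha^2I_k/k)$, and $F=n\alpha^2/k>0$.

The next assumption is used only for limits. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\ell_{\max}=\|Z\|^2/n$.

**Assumption 3 (High-Dimensional Asymptotics).**

a) $Z=W\Sigma^{1/2}$, where $W$ has i.i.d. entries with mean zero, variance one and bounded eighth moment.

b) $k/n\to\gamma\in(0,\infty)$, and $F$ is fixed.

c) $\operatorname{tr}\Sigma=k$, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Their distribution converges to $H$, and $\|\Sigma\|\to\tau_+=\max\operatorname{supp}H$.

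Under Assumption 3, $\ell_{\max}=O_P(1)$ (Latała, 2005), and the spectral distribution of $ZZ'/n$ converges to the law of a bounded variable $\underline Y$ (Silverstein, 1995). By Silverstein and Choi (1995), the support of $\underline Y$ ends at

$$\ell_+=\inf_{z>\tau_+}\Big\{z+\gamma\int\frac{z\tau}{z-\tau}\,dH(\tau)\Big\}. \tag{2.1}$$

A *penalized first stage* is a measurable function $\widehat x$ of $(x,Z)$ such that, for every $x$,

$$\widehat x\in\operatorname*{arg\,min}_{f\in\mathbb R^n}\Big\{\tfrac12\|x-f\|^2+h_Z(f)\Big\} \tag{2.2}$$

and the minimum is finite. The penalty $h_Z:\mathbb R^n\to(-\infty,\infty]$ is arbitrary and may depend on $Z$. Infinite values restrict the fit to any chosen class of functions of the instruments.

The function $\phi(x)=\max_f\{x'f-\frac12\|f\|^2-h_Z(f)\}$ is convex whatever the penalty, and

$$\phi(\widetilde x)\ge\phi(x)+\widehat x'(\widetilde x-x)\quad\text{for all }\widetilde x. \tag{2.3}$$

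Conversely, a subgradient of any finite convex $\phi$ solves (2.2) with $h_Z=\phi^*-\frac12\|\cdot\|^2$, where $\phi^*$ is the convex conjugate (see Gribonval and Nikolova, 2020). The class therefore contains positive semidefinite linear smoothers, posterior means under a normal likelihood with given variance, and fixed nonnegative combinations of its members.

The second stage is $\widetilde\beta=\widehat x'y/\widehat x'x$, which we set to $\infty$ if $\widehat x'x=0$. Define the *bias factor* and the *strength* of the fitted instrument by

$$B=\frac{\widehat x'\nu}{\widehat x'x},\qquad T=\frac{\widehat x'x}{\|\widehat x\|}.$$

Write $\varepsilon=\sigma_{\varepsilon\nu}\nu+\sigma_ww$, with $w$ an independent standard normal vector. Then

$$\widetilde\beta-\beta\mid Z,\pi,\nu\ \sim\ N\big(\sigma_{\varepsilon\nu}B,\ \sigma_w^2/T^2\big). \tag{2.4}$$

Thus $\sigma_{\varepsilon\nu}B$ is the conditional bias. The conventional standard error is $\sigma_\varepsilon/|T|$.

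Our benchmark is the Ridge smoother $P_\lambda=Z(Z'Z+n\lambda I_k)^{-1}Z'$. For $\widehat x=P_\lambda x$, Theorem 4.1 of Farbmacher et al. (2024) can be written as

$$B\to\frac1{1+Fa(-\lambda)},\qquad a(-\lambda)=\frac{\mathrm E[\underline Y^2/(\underline Y+\lambda)]}{\mathrm E[\underline Y/(\underline Y+\lambda)]}.$$

This is a weighted mean of $\underline Y$ whose weights shift upwards with $\lambda$. It increases to $\mathrm E\underline Y^2/\mathrm E\underline Y=\gamma+\int\tau^2dH$, the first value in (1.1).

## 3 Results on Gaussian Perturbations

Our proofs rest on one observation: a perturbation that preserves the distribution of the data cannot systematically improve an optimal value. We use it in three forms, which are proved in Appendix A. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

First, we consider partial resampling. The factor two is familiar from averaged $p$-values (Rüschendorf, 1982; Meng, 1994).

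**Lemma 3.1.** *Let $g,\xi$ be independent standard normal vectors, let $0\preceq M\preceq I$, and put $\widetilde g=(I-M)g+(2M-M^2)^{1/2}\xi$. For every measurable real function $V$, the variable $q(g)=\Pr(V(\widetilde g)\le V(g)\mid g)$ satisfies $\Pr(q(g)\le\delta)\le2\delta$ for all $\delta\ge0$.*

Second, we need a geometric version, which follows from an inequality of Maurey (1991). Write $X^\circ\le_{cx}X$ if $\mathrm Ef(X^\circ)\le\mathrm Ef(X)$ for all convex $f$.

**Lemma 3.2.** *Let $X$ be an $L$-Lipschitz function of a standard normal vector, let $X^\circ$ be defined on the same probability space, and let $\phi$ be a measurable real function. Suppose that either a) $X^\circ$ has the law of $X$, or b) $\phi$ is convex and $X^\circ\le_{cx}X$. Then, for $t>0$, with probability at least $1-2e^{-t^2/8}$,*

$$\operatorname{dist}\big(X^\circ,\{z:\phi(z)\le\phi(X)\}\big)\le Lt .$$

Third, we isolate the effect of a single observation on a least-squares problem.

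**Lemma 3.3.** *Let $g\sim N(0,\Pi)$ for an orthogonal projection $\Pi$. Let $\widehat b$ be a measurable minimizer of $\frac12(c(b)-g'b)^2+J(b)$, where $c$ and $J$ are nonrandom, $c$ is real-valued, and $J\not\equiv\infty$ is bounded below. Put $r=c(\widehat b)-g'\widehat b$. For $t\ge1$ and $0\preceq M\preceq\Pi$,*

*a) $\Pr\big(|r|>|c(\widehat b)|+t\|\widehat b\|\big)\le2e^{-t^2/2}$,*

*b) $\Pr\big(r>3t\|\widehat b\|\ \text{ and }\ g'M\widehat b<-3t\|\widehat b\|\big)\le4e^{-t^2/2}$.*

## 4 2SLS Estimation with Arbitrary Penalties

### 4.1 Bias Bound

Farbmacher et al. (2024) remove the bias with the shifted smoother $P_\lambda-sI_n$, choosing $s$ to make its trace zero. Such a matrix has negative eigenvalues, which (2.3) forbids. Let

$$S_+(s)=\big(P_{1/F}-sI_n\big)_+$$

be the shifted smoother at $\lambda=1/F$ with its negative eigenvalues replaced by zero. This family controls all penalized first stages.

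**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and condition on any $Z$. For every penalized first stage, $s\in[0,1]$ and $t>0$, with probability at least $1-3\bar\Phi(t)$,*

$$\widehat x'\nu\ \ge\ (1-s)\,\widehat x'x-\big(\|S_+(s)x\|+3t\big)\|\widehat x\| . \tag{4.1}$$

*In particular, with at least this probability, either $T\le0$ or*

$$B\ \ge\ \frac1{1+F\ell_{\max}}-\frac{3t}{T}. \tag{4.2}$$

*Proof.* See Appendix B. ∎

The remainder in (4.2) contains neither the dimensions nor the complexity of the function class. The bound is informative as soon as $T$ is large, even if only a vanishing share of the instruments is used. If cross-validation selects among $N$ first stages, the failure probability is multiplied by at most $N$.

A small $T$ offers no escape, because the variance in (2.4) is then large.

**Corollary 4.1.1.** *Under the conditions of Theorem 4.1, let $\sigma_{\varepsilon\nu}\ne0$ and $F\ell_{\max}\le K$. Then, for $0<\delta\le1/2$,*

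$$\Pr\big(|\widetilde\beta-\beta|\le\delta\mid Z\big)\le C\delta\sqrt{\log(1/\delta)},$$

*where $C$ depends only on $K$ and the error covariance.*

*Proof.* See Appendix F. ∎

Hence, under Assumptions 1 to 3 and endogeneity, no sequence of penalized first stages gives a consistent $\widetilde\beta$. The bias-adjusted estimator is consistent in the same model, so leaving the class (2.2) is essential to its success.

The next corollary shows that (4.1) is sharp.

**Corollary 4.1.2.** *Let Assumptions 1 to 3 hold, and put $s_+=F\ell_+/(1+F\ell_+)$. For $0\le s<s_+$, let $B_s$ and $T_s$ belong to the penalized first stage $S_+(s)x$.*

*a) $B_s$ and $T_s/\sqrt n$ have positive probability limits. Every sequence of penalized first stages with $T\ge(1-o_P(1))T_s$ satisfies $B\ge B_s-o_P(1)$.*

*b) Every sequence with $\Pr(T\ge c\sqrt n)\to1$ for some $c>0$ satisfies $B\ge(1+F\ell_+)^{-1}-o_P(1)$. The limit of $B_s$ tends to this bound as $s\uparrow s_+$.*

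*Proof.* See Appendix F. ∎

By part a), a penalized learner can have less asymptotic bias than $S_+(s)x$ only at the price of a larger conventional standard error. The trade-off starts at $s=0$ with prediction-optimal Ridge and ends at the last value in (1.1).

### 4.2 Non-Normal Coefficients

A nonlinear first stage can exploit non-normal coefficients. To measure this gain, condition on $Z\neq0$ and let the $\pi_j$ be i.i.d. with mean zero and variance $F/n$. Put $\theta=\|Z\|\pi_1$ and $U=\theta+g$, where $g\sim N(0,1)$ is independent of $\theta$. With $p$ the density of $U$, define

$$\kappa(u)=\frac{\mathrm E[\theta\,1\{U>u\}]}{p(u)},\qquad\bar\kappa=\sup_u\kappa(u),\qquad\bar v=\sup_u\operatorname{Var}(\theta\mid U=u).$$

The function $1+\kappa(u)$ is the Stein kernel of $U$ (Stein, 1986).

**Theorem 4.2.** *Let Assumption 1 hold with these coefficients.*

*a) Suppose that $\bar\kappa$ and $\bar v$ are finite. For every penalized first stage and $t>0$, with conditional probability at least $1-3e^{-t^2/8}$, either $T\le0$ or*

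$$B\ \ge\ \frac1{1+\bar\kappa}-\frac{(\bar\kappa+\sqrt{\bar v})\,t}{T}.$$

*b) Let $Z'Z=nI_k$ and $k\to\infty$, with the law of $\theta$ fixed. For every $u$, there is a penalized first stage with $T$ of order $\sqrt k$ and $B\to_P1/(1+\kappa(u))$.*

*Proof.* See Appendix C. ∎

Appendix C also verifies the following facts. Both constants are finite for normal and for bounded coefficients. We always have $\bar\kappa\ge F\ell_{\max}$, with equality exactly under normality. With orthogonal instruments, every non-normal law therefore allows a reduction of the 2SLS bias. Finally, $\bar\kappa$ is unbounded over laws with a given variance, so two moments of $\pi$ alone cannot give a bound such as (4.2).

## 5 Penalties Fixed in Advance

### 5.1 Bias Bound

The penalty behind $S_+(s)$ is built from the sample eigenvectors of the instruments. Most familiar penalties are specified without looking at $Z$, and we now show that this has a cost.

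**Assumption 4 (Normal Instruments and Shrinkage Penalty).**

a) The rows of $Z$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite.

b) $\widehat x=Z\widehat\pi$, where $\widehat\pi$ is a measurable function of $(x,Z)$ that minimizes $\frac12\|x-Zb\|^2+h(b)$.

c) The penalty $h:\mathbb R^k\to[0,\infty]$ is nonrandom, $h(0)=0$, and $h(cb)\le h(b)$ for $0\le c\le1$.

Part c) says that shrinking the coefficients never raises the penalty. It holds for Ridge, Lasso, elastic net, group Lasso, SCAD and best subset selection. The penalty may depend on $n$, $F$ and $\Sigma$.

Comparing $\widehat\pi$ with $c\widehat\pi$ as $c\uparrow1$ gives $\widehat x'(x-\widehat x)\ge0$, and so

$$\|\widehat x\|^2\le\widehat x'x\le\|x\|^2. \tag{5.1}$$

Let $D=(n\widehat\pi'\Sigma\widehat\pi)^{1/2}$ be the population counterpart of $\|\widehat x\|$. The two have the same order if $k/n\to\gamma<1$.

**Theorem 5.1.** *Let Assumptions 1, 2 and 4 hold, with $k/n$, $F$ and $\|\Sigma\|$ at most $K$. There is a constant $C$, depending only on $K$, such that for $1\le t\le\sqrt n/C$, with probability at least $1-Ce^{-t^2/2}$,*

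$$\widehat x'\nu\ \ge\ \frac{\widehat x'x}{1+F\big(\operatorname{tr}\Sigma/n+\|\Sigma\|\big)}-CtD .$$

*Proof.* See Appendix D. ∎

The bound is approached by a population version of the principal component instruments of Kloek and Mennes (1960).

**Corollary 5.1.1.** *Under Assumptions 1 to 4, every sequence of first stages with $\widehat x'x/D\to_P\infty$ satisfies*

$$B\ge\frac1{1+F(\gamma+\tau_+)}-o_P(1).$$

*Least-squares on the first $\lfloor\delta n\rfloor$ population principal components meets these conditions for $0<\delta<\min(1,\gamma)$. Its bias factor approaches the bound as $n\to\infty$ and then $\delta\downarrow0$.*

*Proof.* See Appendix F. ∎

Since $\int\tau\,dH=1$, we have $\int\tau^2dH=\tau_+$ exactly when $H$ is a point mass. This is therefore the only case in which heavily penalized Ridge approaches the smallest bias in the class.

Table 1 evaluates (1.1) in the simulation designs of Farbmacher et al. (2024). For $\Sigma_{ij}=0.5^{|i-j|}$, we have $\int\tau^2dH=5/3$ and $\tau_+=3$, and the integral in (2.1) is $z/\sqrt{(z-3)(z-1/3)}$.

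| Instruments | $\gamma$ | (Ridgeless) 2SLS | Ridge | Fixed shrinkage penalties | All penalized first stages |
|---|---|---|---|---|---|
| Isotropic | 0.75 | 0.100 | 0.062 | 0.062 | 0.033 |
| Isotropic | 1.25 | 0.083 | 0.049 | 0.049 | 0.026 |
| AR-1 | 0.75 | 0.100 | 0.046 | 0.030 | 0.021 |
| AR-1 | 1.25 | 0.083 | 0.039 | 0.027 | 0.018 |

*Table 1: Infimum of the asymptotic bias within each class, under the strength conditions of Corollaries 4.1.2 and 5.1.1; $F=5$, $\sigma_{\varepsilon\nu}=0.6$. Entries are computed from the formulas.*

### 5.2 Bias and Degrees of Freedom

For isotropic instruments, we can determine the bias of each penalty. Let $d=\widehat x'\nu/n$. Its expectation is the degrees of freedom per observation in the sense of Efron (2004).

**Theorem 5.2.** *Under Assumptions 1 to 4, suppose that $\|\widehat\pi\|=O_P(1)$. Then*

$$\widehat x'x/n=d\,(1+\gamma F)+(1-d)\,\pi'\Sigma\widehat\pi+o_P(1). \tag{5.2}$$

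*If $\Sigma=I_k$, then also $\pi'\widehat\pi=Fd+o_P(1)$. If, in addition, $\widehat x'x/n$ is bounded away from zero in probability, then*

$$B=\frac1{1+F(1+\gamma-d)}+o_P(1). \tag{5.3}$$

*Proof.* See Appendix E. ∎

For convex penalties, relations like (5.2) are known from the exact asymptotics cited in Section 1. The theorem shows that convexity plays no role. Under the conditions of (5.3), even best subset selection has the amplifier $1+\gamma-d$, the same as Ridge with equal degrees of freedom.

The theorem also gives the price of a bias-adjustment. The ideal adjusted instrument $\widehat x-dx$ is asymptotically uncorrelated with $\nu$. For $\Sigma=I_k$, its signal is

$$(\widehat x-dx)'x/n=Fd(1-d)+o_P(1).$$

No penalty covered by the theorem retains an asymptotic signal above $F/4$. Ridge covers $0<d<\min(1,\gamma)$, so it attains this maximum whenever $\gamma>1/2$. This is the same threshold that Farbmacher et al. (2024) obtain from their Corollary 4.2.2.

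## 6 Conclusion

With normal errors and normal first-stage coefficients, the bias that Ridge leaves behind can be reduced but not removed by another penalized least-squares fit. The sharp limit is set by the upper edge of the sample spectrum. For normal instruments and shrinkage penalties fixed in advance, it is set by $\gamma+\tau_+$, and under isotropy Ridge already approaches it. Consistency requires a step outside the class, such as a bias-adjustment or out-of-sample fitting. We have not determined whether Theorem 5.1 extends to non-normal instruments, or the sharp constant for non-normal coefficients with non-orthogonal instruments.

## Appendix A: Proof of Lemmas

### Proof of Lemma 3.1

Let $\zeta,\xi_1,\xi_2$ be independent standard normal vectors. The two vectors $(I-M)^{1/2}\zeta+M^{1/2}\xi_i$, $i=1,2$, have the joint law of $(g,\widetilde g)$, and they are i.i.d. given $\zeta$.

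Put $\mathcal E=\{q\le\delta\}$ and $p=\Pr(g\in\mathcal E)$. Jensen's inequality gives $\Pr(g\in\mathcal E,\widetilde g\in\mathcal E)\ge p^2$. By exchangeability,

$$p^2/2\le\Pr\big(g\in\mathcal E,\ \widetilde g\in\mathcal E,\ V(\widetilde g)\le V(g)\big)\le\mathrm E\big[q(g)1\{g\in\mathcal E\}\big]\le\delta p .$$

Hence $p\le2\delta$. ∎

### Proof of Lemma 3.2

Maurey's inequality states that $\mathrm E\exp(\operatorname{dist}(g,A)^2/4)\le1/\Pr(g\in A)$ for standard normal $g$ and Borel sets $A$. Applying it to the preimage of a Borel set $\mathcal K$ gives

$$\mathrm E\exp\big(\operatorname{dist}(X,\mathcal K)^2/4L^2\big)\le1/\Pr(X\in\mathcal K).$$

Let $\mathcal E$ be the event on which the claim fails, and suppose $p=\Pr(\mathcal E)>0$. Let $c$ be a median of $\phi(X)$ conditional on $\mathcal E$, and take $\mathcal K=\{\phi\le c\}$. Then $\Pr(X\in\mathcal K)\ge p/2$.

The event $\mathcal E\cap\{\phi(X)\ge c\}$ also has probability at least $p/2$. On it, $\mathcal K\subset\{\phi\le\phi(X)\}$, so $\operatorname{dist}(X^\circ,\mathcal K)>Lt$. Therefore

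$$\frac p2e^{t^2/4}\le\mathrm Ee^{\operatorname{dist}(X^\circ,\mathcal K)^2/4L^2}\le\mathrm Ee^{\operatorname{dist}(X,\mathcal K)^2/4L^2}\le\frac2p .$$

The middle step is an equality in case a). In case b), it holds because $\mathcal K$, and hence the integrand, is convex. Thus $p\le2e^{-t^2/8}$. ∎

### Proof of Lemma 3.3

Let $V(g)$ be the minimal value. It is finite and upper semicontinuous, hence measurable. Because $\widehat b$ remains feasible when $g$ is replaced by $\widetilde g$,

$$V(\widetilde g)\ge V(g)\quad\Longrightarrow\quad|c(\widehat b)-\widetilde g'\widehat b|\ge|r|. \tag{A.1}$$

We apply Lemma 3.1 to $-V$ on the range of $\Pi$, and use $2\bar\Phi(t)\le e^{-t^2/2}$.

a) Let $\widetilde g$ be an independent copy of $g$. On the event in question, the right side of (A.1) requires $|\widetilde g'\widehat b|>t\|\widehat b\|$. This has conditional probability at most $e^{-t^2/2}$, and Lemma 3.1 gives the claim.

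b) On the event in question, let $j\ge0$ be the smallest integer with

$$\Delta:=-2^{-j}g'M\widehat b\le r .$$

If $j=0$, then $\Delta>3t\|\widehat b\|$. Otherwise $\Delta>r/2$. In both cases $\frac32t\|\widehat b\|<\Delta\le r$.

Fix a value of $j$ and resample with the matrix $2^{-j}M$. Given $g$ in the corresponding part of the event, the new residual at $\widehat b$ is $r-\Delta-\zeta$, where $\zeta$ is centered normal with variance at most $2^{1-j}\|\widehat b\|^2$. If $|\zeta|<\Delta$, this residual is smaller than $r$ in absolute value. By (A.1),

$$\Pr\big(V(\widetilde g)\ge V(g)\mid g\big)\le\Pr(|\zeta|\ge\Delta\mid g)\le e^{-2^jt^2/2}.$$

Lemma 3.1 bounds the probability of this part by $2e^{-2^jt^2/2}$. For $t\ge1$, the sum over $j\ge0$ is at most $4e^{-t^2/2}$. ∎

## Appendix B: Proof of Theorem 4.1

Given $Z$, we have $x\sim N(0,\Omega)$ with $\Omega=I_n+FZZ'/n$, and $P_{1/F}=I_n-\Omega^{-1}$. Moreover, $\nu\mid x\sim N(\Omega^{-1}x,\ I_n-\Omega^{-1})$. With probability at least $1-\bar\Phi(t)$, therefore,

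$$\widehat x'\nu\ge\widehat x'\Omega^{-1}x-t\|\widehat x\|. \tag{B.1}$$

Let $M=(\Omega^{-1}-(1-s)I_n)_+$. This matrix commutes with $\Omega$ and satisfies $0\preceq M\preceq\Omega^{-1}\preceq I_n$. Also,

$$\Omega^{-1}=(1-s)I_n-S_+(s)+M. \tag{B.2}$$

Write $x=\Omega^{1/2}g$, and put $\widetilde x=\Omega^{1/2}\widetilde g$ with $\widetilde g$ from Lemma 3.1. Given $x$, the variable $\widehat x'(\widetilde x-x)$ is normal with mean $-\widehat x'Mx$ and variance

$$\widehat x'\Omega(2M-M^2)\widehat x\le2\|\widehat x\|^2 .$$

By (2.3), $\phi(\widetilde x)\le\phi(x)$ requires this variable to be nonpositive. If $\widehat x'Mx<-\sqrt2\,t\|\widehat x\|$, that has conditional probability at most $\bar\Phi(t)$. Lemma 3.1 yields

$$\Pr\big(\widehat x'Mx<-\sqrt2\,t\|\widehat x\|\big)\le2\bar\Phi(t). \tag{B.3}$$

Insert (B.2) into (B.1). Then (B.3), the Cauchy–Schwarz inequality for $\widehat x'S_+(s)x$, and $1+\sqrt2\le3$ give (4.1).

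For (4.2), take $s=F\ell_{\max}/(1+F\ell_{\max})$, so that $S_+(s)=0$, and divide by $\widehat x'x$. ∎

## Appendix C: Proof of Theorem 4.2

**Part a).** We begin with three facts about the scalar pair $(\theta,U)$. Let $m(u)=\mathrm E[\theta\mid U=u]$ and $\Lambda(u)=\log\mathrm Ee^{u\theta-\theta^2/2}$.

First, the cumulant generating function of $\theta$ given $U=u$ is $\Lambda(u+\cdot)-\Lambda(u)$. Thus $m=\Lambda'$ and $0\le\Lambda''\le\bar v$. It follows that $m$ is nondecreasing, and that $\theta-m(U)$ is conditionally sub-Gaussian with variance proxy $\bar v$.

Second, $\mathrm E[g1\{U>u\}]=p(u)$, so

$$\mathrm E[U1\{U>u\}]=(1+\kappa(u))\,p(u). \tag{C.1}$$

Put $U^\circ=(1+1/\bar\kappa)\,m(U)$. It has mean zero, and

$$\mathrm E[U^\circ1\{U>u\}]=(1+1/\bar\kappa)\,\kappa(u)p(u)\le\mathrm E[U1\{U>u\}].$$

For each $c$, the event $\{U^\circ>c\}$ equals $\{U>u\}$ for some $u\in[-\infty,\infty]$. Hence

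$$\mathrm E(U^\circ-c)_+\le\mathrm E[(U-c)1\{U>u\}]\le\mathrm E(U-c)_+ .$$

Together with equality of the means, this gives $U^\circ\le_{cx}U$ (Shaked and Shanthikumar, 2007, Chapter 3).

Third, let $Q$ be the increasing map that sends $N(0,1)$ to the law of $U$, and let $u=Q(z)$. The event $\{U>u\}$ maximizes $\mathrm E[U1_{\mathcal E}]$ among events $\mathcal E$ of probability $\bar\Phi(z)$. By (C.1),

$$\varphi(z)=\mathrm E[U1\{g>z\}]\le\mathrm E[U1\{U>u\}]\le(1+\bar\kappa)\,p(u).$$

Therefore $Q'(z)=\varphi(z)/p(u)\le1+\bar\kappa$.

We now pass to vectors. Put $A=Z/\|Z\|$ and $\boldsymbol\theta=\|Z\|\pi$. Represent $\nu=A\mathbf g+\nu_0$, where $\mathbf g\sim N(0,I_k)$ and $\nu_0\sim N(0,I_n-AA')$ are independent. With $\mathbf U=\boldsymbol\theta+\mathbf g$, we have $x=A\mathbf U+\nu_0$. The matrix $[A,\ (I_n-AA')^{1/2}]$ has norm one. By the third fact, $x$ is a $(1+\bar\kappa)$-Lipschitz function of a standard normal vector.

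Apply the second fact to one independent coordinate at a time, and then Jensen's inequality to $\nu_0$. This gives

$$x^\circ:=(1+1/\bar\kappa)\,A\,m(\mathbf U)\ \le_{cx}\ A\mathbf U\ \le_{cx}\ x ,$$

where $m$ acts coordinatewise. By (2.3), the set $\{\phi\le\phi(x)\}$ lies in $\{z:\widehat x'(z-x)\le0\}$. Lemma 3.2 b) therefore gives, with probability at least $1-2e^{-t^2/8}$,

$$\widehat x'x^\circ\le\widehat x'x+(1+\bar\kappa)\,t\|\widehat x\| .$$

Given $(\mathbf U,\nu_0)$, the fit $\widehat x$ is fixed and the coordinates of $\boldsymbol\theta$ are independent. By the first fact, with probability at least $1-e^{-t^2/2}$,

$$\widehat x'A\big(\boldsymbol\theta-m(\mathbf U)\big)\le\sqrt{\bar v}\,t\|\widehat x\| .$$

Combining the last two displays yields

$$\widehat x'Z\pi\le\frac{\bar\kappa}{1+\bar\kappa}\,\widehat x'x+(\bar\kappa+\sqrt{\bar v})\,t\|\widehat x\| .$$

The claim follows from $\widehat x'\nu=\widehat x'x-\widehat x'Z\pi$.

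**Part b).** Here $A'A=I_k$, so $\mathbf U=A'x$ and $\mathbf g=A'\nu$. Take $\widehat x=A\,(1\{U_j>u\})_{j\le k}$. It is a subgradient of the convex function $\sum_j((A'x)_j-u)_+$, and hence a penalized first stage. By the law of large numbers and (C.1),

$$\widehat x'\nu/k\to_Pp(u),\qquad\widehat x'x/k\to_P(1+\kappa(u))p(u),\qquad\|\widehat x\|^2/k\to_P\Pr(U>u).$$

All three limits are positive, which proves the claim. ∎

**Properties of the constants.** Fubini's theorem gives $\int\kappa(u)p(u)\,du=\mathrm E[\theta U]=F\ell_{\max}$. Thus $\bar\kappa\ge F\ell_{\max}>0$, with equality exactly when the continuous function $\kappa$ is constant. Differentiating (C.1) shows that this happens exactly when $U$, and hence $\theta$, is normal. In that case $\bar v\le1$.

If $|\theta|\le R$, then $\bar v\le R^2$. Mills' inequality and $\mathrm E\theta=0$ give $\kappa(u)\le R/(|u|-R)$ for $|u|>R$, so $\bar\kappa$ is finite.

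Finally, let $\theta$ take the values $\pm R$ with probability $c/(2R^2)$ each, and zero otherwise. Its variance is $c$. As $R\to\infty$, we have $\mathrm E[\theta1\{U>R/2\}]\sim c/(2R)$ and $p(R/2)\le\varphi(R/2)$. Hence $\bar\kappa\to\infty$.

## Appendix D: Proof of Theorem 5.1

In this appendix and the next, put

$$W=Z\Sigma^{-1/2},\quad\theta=\Sigma^{1/2}\pi,\quad\widehat b=\Sigma^{1/2}\widehat\pi,\quad\bar\theta=\theta/\|\theta\|,\quad\Pi=I_k-\bar\theta\bar\theta',\quad u=W\bar\theta .$$

Then $x=\|\theta\|u+\nu$, $\widehat x=W\widehat b$ and $D=\sqrt n\|\widehat b\|$. Given $\theta$, the vectors $u$ and $\nu$ are standard normal, and $u$, $\nu$ and $W\Pi$ are independent.

Let $e$ be a unit vector determined by $(\theta,u,\nu)$. Conditional on these variables and on $(I_n-ee')W\Pi$, the vector $g=\Pi W'e$ is $N(0,\Pi)$. The first-stage criterion then has the form required by Lemma 3.3, with

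$$c(b)=e'x-(e'u)\,\bar\theta'b,\qquad r=e'(x-\widehat x).$$

The function $J$ collects the penalty and the squared residuals orthogonal to $e$.

All implied constants below depend only on $K$. We discard a fixed number of events, each of probability $O(e^{-t^2/2})$. By the standard tail bounds for normal matrices and quadratic forms (Vershynin, 2018, Chapters 4 and 6), we may assume that $\|W\|=O(\sqrt n)$ and that

$$\frac{u'u}n-1,\qquad\frac{\nu'\nu}n-1,\qquad\frac{u'\nu}n,\qquad\|\theta\|^2-\frac{F\operatorname{tr}\Sigma}n$$

are all $O(t/\sqrt n)$. Then $\widehat x'x$, $\widehat x'\nu$ and $n\theta'\widehat b$ are $O(\sqrt nD)$. Changing their coefficients by $O(t/\sqrt n)$ thus costs only $O(tD)$. With $\omega=1/(1+\|\theta\|^2)$, we also have $x'\nu/x'x=\omega+O(t/\sqrt n)$. This ratio is positive in the stated range of $t$.

**Step 1: the direction orthogonal to $x$.** Let $\nu_\perp=\nu-x\,(x'\nu/x'x)$ and $e=\nu_\perp/\|\nu_\perp\|$. Since $e'x=0$, we have $\|\theta\|\,e'u=-\|\nu_\perp\|$. Hence $c(b)=\|\nu_\perp\|\,\theta'b/\|\theta\|^2$ and $r=-e'\widehat x$. Moreover,

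$$\|\nu_\perp\|^2=\|\theta\|^2\,\frac{\|u\|^2\|\nu\|^2-(u'\nu)^2}{\|x\|^2}=n\|\theta\|^2\big(\omega+O(t/\sqrt n)\big).$$

Lemma 3.3 a) gives $|r|\le|c(\widehat b)|+t\|\widehat b\|$. Multiplying by $\|\nu_\perp\|$, we obtain

$$|\widehat x'\nu-\omega\,\widehat x'x|\le\omega n|\theta'\widehat b|+O(tD).$$

Consequently,

$$\widehat x'x\le(1+\|\theta\|^2)\,\widehat x'\nu+n|\theta'\widehat b|+O(tD). \tag{D.1}$$

**Step 2: the posterior of $\pi$.** Given $(x,Z)$, the vector $\pi$ is normal with precision $Q=(n/F)I_k+Z'Z$ and mean $Q^{-1}Z'x$. Therefore

$$(n/F)\pi-Z'\nu=Q\pi-Z'x\sim N(0,Q).$$

Take the inner product with $F\Sigma\widehat\pi$, which is fixed given $(x,Z)$. The resulting variance is at most $(nF+F^2\|Z\|^2)\|\Sigma\|\,\|\widehat b\|^2=O(D^2)$. Hence

$$n\theta'\widehat b=F\,\widehat b'\Sigma W'\nu+O(tD). \tag{D.2}$$

**Step 3: the direction of $\nu$.** Now take $e=\nu/\|\nu\|$, and distinguish two cases.

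Suppose first that $r\le3t\|\widehat b\|$. Then $\widehat x'\nu\ge x'\nu-O(tD)$. By (5.1) and $x'\nu>0$,

$$\widehat x'\nu\ge\frac{x'\nu}{x'x}\,\widehat x'x-O(tD)\ge\frac{\widehat x'x}{1+F\operatorname{tr}\Sigma/n}-O(tD).$$

Since $\widehat x'x\ge0$, this implies the theorem.

Suppose next that $r>3t\|\widehat b\|$. For a fixed matrix $0\preceq M\preceq I_k$, the decomposition $W'\nu=\bar\theta\,(u'\nu)+\|\nu\|g$ gives

$$\widehat b'MW'\nu=\|\nu\|\,g'\Pi M\Pi\widehat b+\|\nu\|(\bar\theta'\widehat b)(\bar\theta'Mg)+(u'\nu)\,\widehat b'M\bar\theta .$$

The first term is at least $-O(tD)$ by Lemma 3.3 b). The second is $O(tD)$, because $\bar\theta'Mg$ is conditionally centered normal with variance at most one. The third is $O(tD)$ as well.

Applying this to $M=\Sigma/\|\Sigma\|$ and to $M=I_k-\Sigma/\|\Sigma\|$ yields

$$-O(tD)\le\widehat b'\Sigma W'\nu\le\|\Sigma\|\,\widehat x'\nu+O(tD).$$

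By (D.2), $n|\theta'\widehat b|\le F\|\Sigma\|\,\widehat x'\nu+O(tD)$. Substituting into (D.1) gives

$$\widehat x'x\le\big(1+F\operatorname{tr}\Sigma/n+F\|\Sigma\|\big)\,\widehat x'\nu+O(tD),$$

which is the claim. ∎

## Appendix E: Proof of Theorem 5.2

Let $E$ be an $n\times2$ matrix, determined by $(u,\nu)$, whose orthonormal columns span $u$ and $\nu$. Condition on $(\theta,u,\nu)$ and $(I_n-EE')W\Pi$. The two rows of $G=E'W\Pi$ are then independent $N(0,\Pi)$ vectors. The criterion takes the form

$$\tfrac12\|\xi(b)-Gb\|^2+J(b),\qquad\xi(b)=E'(x-u\,\bar\theta'b).$$

Let $V(G)$ be its minimal value, and write $\xi=\xi(\widehat b)$ and $v=G\widehat b$. As in (A.1), $V(G^*)\ge V(G)$ implies $\|\xi-G^*\widehat b\|\ge\|\xi-v\|$.

For a rotation $R$ of the plane, $RG$ has the law of $G$. Apply Lemma 3.2 a) with $\phi=-V$ and the Frobenius distance. With probability at least $1-2e^{-t^2/8}$,

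$$\|\xi-Rv\|\ge\|\xi-v\|-t\|\widehat b\| .$$

With $t=4\sqrt{\log n}$, this holds for $n$ equally spaced rotations simultaneously, with probability at least $1-2/n$.

We have $\|\widehat b\|=O_P(1)$ and $\xi-v=E'(x-\widehat x)$. Together with (5.1), this shows that $\|\xi\|$ and $\|v\|$ are $O_P(\sqrt n)$. Also, $\|\xi\|$ is at least the distance of $\nu$ from the line spanned by $u$, which is $(1+o_P(1))\sqrt n$.

Choosing the rotation that best aligns $v$ with $\xi$, we obtain

$$\|\xi-v\|\le\big|\,\|\xi\|-\|v\|\,\big|+o_P(\sqrt n).$$

Squaring gives $\|\xi\|\|v\|-\xi'v=o_P(n)$. With $c=\|v\|/\|\xi\|=O_P(1)$, it follows that

$$\|v-c\xi\|^2=2c\,\big(\|\xi\|\|v\|-\xi'v\big)=o_P(n).$$

Thus $E'(x-\widehat x)=(1-c)\xi+o_P(\sqrt n)$. Take inner products with $E'\nu/n$ and $E'x/n$, and use $\|\theta\|^2\to_P\gamma F$. This gives

$$1-d=1-c+o_P(1),\qquad1+\gamma F-\frac{\widehat x'x}n=(1-c)\big(1+\gamma F-\theta'\widehat b\big)+o_P(1).$$

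Eliminating $c$ proves (5.2), because $\theta'\widehat b=\pi'\Sigma\widehat\pi$.

For $\Sigma=I_k$, (D.2) gives $\pi'\widehat\pi=Fd+o_P(1)$. Hence $\widehat x'x/n=d\,\{1+F(1+\gamma-d)\}+o_P(1)$. Since $B=d/(\widehat x'x/n)$, we obtain (5.3). ∎

## Appendix F: Proof of Corollaries

### Proof of Corollary 4.1.1

It suffices to consider small $\delta$. Put $t=\sqrt{2\log(1/\delta)}$, so that $\bar\Phi(t)\le\delta$, and let $C_1\ge\sqrt{1+K}$.

Repeat the argument for (B.3) with $M=I_n$. The conditional variance is now at most $(1+K)\|\widehat x\|^2$, so $\Pr(T<-C_1t)\le2\delta$.

If $T>C_1t$, then (4.2) and (2.4) show that, outside an event of probability at most $5\delta$,

$$|\widetilde\beta-\beta|\ge|\sigma_{\varepsilon\nu}|\Big(\frac1{1+K}-\frac3{C_1}\Big)-\frac{\sigma_w}{C_1}.$$

For large $C_1$, the right side is a positive constant, and so it exceeds $\delta$.

If $0<|T|\le C_1t$, the density in (2.4) is at most $C_1t/\sigma_w$. This case contributes at most $2\delta C_1t/\sigma_w$. Adding the three contributions proves the claim. ∎

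### Proof of Corollary 4.1.2

Let $c=1+F\underline Y$ and $j=(1-s-1/c)_+$. Given $Z$, the quadratic forms below have variances $O_P(n)$. Convergence of the spectral distribution and $\ell_{\max}=O_P(1)$ therefore give

$$\frac{x'S_+(s)\nu}n\to_P\mathrm Ej,\qquad\frac{x'S_+(s)x}n\to_P\mathrm E[cj],\qquad\frac{\|S_+(s)x\|^2}n\to_P\mathrm E[cj^2].$$

These limits are positive for $s<s_+$. The identity $(1-s)cj-j=cj^2$ shows that

$$B_s=1-s-\|S_+(s)x\|/T_s+o_P(1).$$

Part a) follows by comparing this with (4.1) at $t=n^{1/4}$.

For $s=s_+$, we have $j=0$ almost surely, so $\|S_+(s_+)x\|=o_P(\sqrt n)$. Then (4.1) gives the bound in part b). For $s<s_+$, the limit of $B_s$ lies between $1-s_+$ and $1-s$, which proves the last assertion. ∎

### Proof of Corollary 5.1.1

The bound follows from Theorem 5.1, dividing by $\widehat x'x$ and letting first $n\to\infty$ and then $t\to\infty$.

For the construction, let $\tau_1\ge\dots\ge\tau_k$ be the eigenvalues of $\Sigma$, and put $m=\lfloor\delta n\rfloor$. Take $h=0$ on the span of the first $m$ eigenvectors and $h=\infty$ elsewhere. We can write $ZZ'=\sum_j\tau_jw_jw_j'$ with independent $w_j\sim N(0,I_n)$. Then $\widehat x=Px$, where $P$ projects onto the span of $w_1,\dots,w_m$.

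Given $Z$, the variables $\widehat x'\nu$ and $\widehat x'x$ have means $m$ and $m+F\operatorname{tr}(PZZ')/n$, and variances $O_P(n)$. The variables $\|Pw_j\|^2$ are independent, with law $\chi^2_n$ for $j\le m$ and $\chi^2_m$ for $j>m$. Hence

$$B=\frac1{1+Fa_n}+o_P(1),\qquad a_n=\frac1m\sum_{j\le m}\tau_j+\frac1n\sum_{j>m}\tau_j .$$

As $n\to\infty$ and then $\delta\downarrow0$, the two terms of $a_n$ tend to $\tau_+$ and $\gamma$.

Finally, the smallest singular value of $(w_1,\dots,w_m)$ is of order $\sqrt n$ because $\delta<1$. Thus $D=O_P(\|\widehat x\|)$, while $\widehat x'x=\|\widehat x\|^2$ is of order $n$. It follows that $\widehat x'x/D\to_P\infty$. ∎
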